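\documentclass[reqno,11pt]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\wK}{\widetilde K}
\newcommand{\Id}{{\rm Id}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{Assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Data assimilation with unbounded multiplicative noise]{Continuous data assimilation for 2D Navier--Stokes equations with unbounded multiplicative noise:\\ pathwise convergence, rates and the critical viscosity}
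\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nudging algorithm for the two-dimensional Navier--Stokes equations in a smooth bounded domain. The true and the nudged flow are driven by the same Wiener process, through a Lipschitz coefficient with $\|G(v)\|^2\le K+\wK\|v\|_{L^2}^{2\gamma}$, $0\le\gamma\le1$. For strong enough nudging and fine enough observations, and provided $\wK<2\nu\lambda_1$ when $\gamma=1$, the error tends to zero exponentially fast almost surely. Its mean square, and the probability that synchronization is incomplete at time $t$, are $O(\exp(-ct^{1-\gamma}))$ if $\gamma<1$. If $\gamma=1$ they are $O(t^{-p_*})$ up to a logarithmic factor, with $p_*=\nu\lambda_1/\wK-1/2$. This improves a theorem of Bessaih, Ferrario, Landoulsi and Zanella.

We also prove lower bounds, for specially constructed coefficients $G$ on the disc and for spectral or complete observations. If $\wK>2\nu\lambda_1$, synchronization can fail for every nudging parameter. If $\wK<2\nu\lambda_1$, the exponent $p_*$ is optimal for the probability above, and the mean-square exponent cannot in general exceed $p_*+1$. Exponential convergence in mean square can fail for each $\gamma>1/2$.
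\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A forecast of a fluid flow has to start from a state that is known only through coarse measurements. The algorithm of Azouani, Olson and Titi \cite{AOT} deals with this by running a copy $U$ of the model from arbitrary data, with a feedback term that relaxes the observed part of $U$ to the observed part of the true flow $u$. For the deterministic two-dimensional Navier--Stokes equations the error $U-u$ decays exponentially, once the feedback is strong and the observations are fine. Noise in the observations is treated in \cite{BLSZ,BOT}, and recently in \cite{BDHPZ}.

When the noise acts on the model, the true flow solves
\begin{equation}\label{NS}
\dd u+[\nu Au+B(u,u)]\dd t=f\dd t+G(u)\dd W,\qquad u(0)=u_0,
\end{equation}
and the data assimilation equation is
\begin{equation}\label{DA}
\dd U+[\nu AU+B(U,U)]\dd t=f\dd t+G(U)\dd W-\mu\Pi R_h(U-u)\dd t,\qquad U(0)=U_0.
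\end{equation}
Here $A$ is the Stokes operator with no-slip conditions, $\lambda_1$ is its first eigenvalue, $R_h$ is an interpolant at resolution $h$, and $\mu$ is the nudging parameter. Throughout, $r=U-u$ is the error and $|\cdot|$ is the $L^2$ norm. The coefficient $G$ is Lipschitz, and $\|G(v)\|^2\le K+\wK|v|^{2\gamma}$.

The closest earlier work is that of Bessaih, Ferrario, Landoulsi and Zanella \cite{BFLZ}, which builds on the Foias--Prodi estimates of \cite{GHMR,FZ}. They prove that $\EE|r(t)|^2$ decays exponentially for bounded noise, and faster than any power for sublinear noise. For linear growth they assume $\nu\lambda_1>6\wK$ and obtain the powers $t^{-p}$ with $p<\frac{\nu\lambda_1}{4\wK}-\frac12$. Pathwise convergence is proved there for additive noise, and only along sequences of times for multiplicative noise. Kinra has carried the analysis over to Brinkman--Forchheimer and non-Newtonian fluids \cite{K1,K2}, again with pathwise results for additive noise. These papers leave open whether the slower rates and the restriction on the viscosity are properties of the algorithm or artefacts of the proof.

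\subsection{Main results and difficulties}
We prove stronger convergence results, and then show that some loss of speed and some restriction on the viscosity are unavoidable.

\begin{enumerate}[(i)]
\item \emph{Convergence} (Theorem \ref{thm:up}). The domain and the interpolant are general, and $\mu,h$ satisfy a condition weaker than that of \cite{BFLZ}. For linear growth we assume $\nu\lambda_1>\wK/2$.
\begin{itemize}
\item The error tends to zero exponentially fast, almost surely.
\item For sublinear noise, $\EE|r(t)|^2\le C\exp(-ct^{1-\gamma})$.
\item For linear growth, $\EE|r(t)|^2\le Ct^{-p_*}(\log t)^{p_*+1}$, where $p_*=\frac{\nu\lambda_1}{\wK}-\frac12$.
\item The same bounds hold for the probability that the error exceeds a decaying exponential at some time after $t$.
\end{itemize}
\item \emph{Lower bounds} (Theorem \ref{thm:low}). The domain is the disc, $R_h$ is a spectral projection of $A$ or the identity, and $G$ is constructed for the purpose.
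\begin{itemize}
\item If $\nu\lambda_1<\wK/2$, then pathwise and mean-square convergence can fail for all $\mu$ and $h$ at once. Thus the constant $1/2$ is optimal.
\item If $\nu\lambda_1>\wK/2$, the exponent $p_*$ in the probability estimate is optimal, and the mean-square exponent cannot be raised beyond $p_*+1$.
\item For each $\gamma\in(\frac12,1)$, exponential convergence in mean square can fail.
\end{itemize}
\end{enumerate}
The case $\nu\lambda_1=\wK/2$ and the exact mean-square rates are not settled here; see Remark \ref{rem:open}.

For (i) we start from the weighted error estimate of \cite{BFLZ}. In that paper the event of large dissipation is handled by H\"older's inequality, which requires fourth moments. We restart the equations at a stopping time instead, and need only second moments of $U$. The probability of the event is estimated by truncating the energy, in the spirit of the Fuk--Nagaev inequality \cite{FN}.

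The difficulty in (ii) is that an example must exploit the inertial term. Without that term, any admissible $\mu$ above the squared Lipschitz constant of $G$ gives exponential decay. Informally, the mechanism is as follows. While $|u|$ has a large size $N$, a noise of intensity about $N^\gamma$ can sustain an unstable vortex of diameter about $N^{-\gamma}$. This multiplies a small error by $\exp(N^{2\gamma-o(1)})$ in a bounded time. A single excursion with $N^{2\gamma}\approx t$ therefore undoes all the contraction achieved up to time $t$.

We use the unstable vortex of Vishik \cite{V}, in the compactly supported form due to Albritton, Bru\'e and Colombo \cite{ABC}. Vishik's vortex was applied to attractor dimensions in \cite{KISZ}. Instability transverse to an invariant subspace carrying the noise appears in \cite{CZH} for the Lorenz system and in \cite{NU} for the Navier--Stokes equations. The idea that noise limits the decay of a solution by feeding its low modes is found, in another form, in \cite{HPRY}.

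\subsection{Plan of the paper}
Section \ref{sec:set} fixes the setting, and Section \ref{sec:known} recalls the theorem of \cite{BFLZ}. Convergence is proved in Section \ref{sec:up} and the lower bounds in Section \ref{sec:low}. Appendices \ref{app:A}, \ref{app:B} and \ref{app:C} contain, respectively, moment estimates, the deterministic analysis of the vortex, and facts about a scalar diffusion.

\section{Mathematical setting}\label{sec:set}

\subsection{Notations}
We work on a filtered probability space $(\Omega,\cF,(\cF_t),\PP)$ satisfying the usual conditions. The letters $c,C$ denote positive constants that may change from line to line. They may depend on all the data, including $\mu$, $h$, $u_0$ and $U_0$, but not on time. For a continuous local martingale $M$ with $M(0)=0$, a stopping time $S$ and $\alpha,R>0$, we use the standard inequalities
\begin{align}
\PP\Big(\sup_{t\ge0}\big(M(t)-\tfrac\alpha2[M](t)\big)\ge R\Big)&\le e^{-\alpha R},\label{expmart}\\
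\PP\Big(\sup_{t\le S}|M(t)|\ge R,\ [M](S)\le\alpha\Big)&\le\alpha R^{-2},\label{doob}
\end{align}
and their conditional versions.

\subsection{Functional spaces and operators}
Let $D\subset\RR^2$ be a smooth bounded domain, with points denoted by $\xi$. The spaces $H$ and $V$ are the closures of the divergence-free fields of class $C_0^\infty(D)$ in $L^2$ and in $H^1$. We write $|v|$ and $(v,w)$ for the $L^2$ norm and product, and $\|v\|_V=|\nabla v|$. Let $\Pi$ be the Leray projector and $A=-\Pi\Delta$, so that $\lambda_1|v|^2\le\|v\|_V^2$. The form $b(u,v,w)=\langle B(u,v),w\rangle=\int_D(u\cdot\nabla)v\cdot w$ satisfies
\begin{equation}\label{b}
b(u,v,w)=-b(u,w,v),\qquad |b(w,u,w)|\le|w|\,\|w\|_V\|u\|_V ,
\end{equation}
the second relation by Ladyzhenskaya's inequality. Elliptic regularity and the Sobolev and Agmon inequalities give (see \cite{CF})
\begin{equation}\label{sob}
\|v\|_{L^4}\le C|A^{1/4}v|,\qquad \|\nabla v\|_{L^4}\le C|A^{3/4}v|,\qquad \|\nabla v\|_\infty^2\le C|A^{1/2}v|\,|A^{3/2}v| .
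\end{equation}

\subsection{Assumptions on the stochastic term}
Let $W$ be a cylindrical Wiener process on a separable Hilbert space $\mathcal U$. We write $\|\cdot\|$ for the norm in the space $L_{HS}(\mathcal U,H)$ of Hilbert--Schmidt operators.

\begin{Assumption}\label{ass}
The map $G:H\to L_{HS}(\mathcal U,H)$ satisfies, for some $L,K,\wK\ge0$ and $\gamma\in[0,1]$,
\[
\|G(v)-G(w)\|^2\le L|v-w|^2,\qquad \|G(v)\|^2\le K+\wK|v|^{2\gamma},\qquad v,w\in H .
\]
\end{Assumption}

The noise is called bounded if $\gamma=0$, in which case we take $\wK=0$. It is called sublinear if $0<\gamma<1$. It is of linear growth if $\gamma=1$, in which case we take $\wK>0$.

\subsection{Interpolant operators}
An interpolant is a linear map $R_h:V\to[L^2(D)]^2$ such that
\begin{equation}\label{Rh}
|v-R_hv|^2\le c_0h^2\|v\|_V^2,\qquad v\in V .
\end{equation}
This is the property used in \cite{BFLZ}, and it holds for local volume averages. We call $R_h$ \emph{spectral} if it is the projection $\mathbf 1_{[0,h^{-2}]}(A)$, for which $c_0=1$, or the identity, which satisfies \eqref{Rh} for every $h$. If $0\le\mu\le\nu/(c_0h^2)$, then \eqref{Rh} and Young's inequality give
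\begin{equation}\label{nud}
-2\mu(R_hv,v)\le-\mu|v|^2+\nu\|v\|_V^2 .
\end{equation}

\section{Data assimilation with multiplicative noise: known results}\label{sec:known}

From now on $\nu>0$, $f\in V^*$ and $u_0,U_0\in H$. Under Assumption \ref{ass}, equations \eqref{NS} and \eqref{DA} have unique probabilistically strong solutions with paths in $C([0,\infty);H)\cap L^2_{loc}(0,\infty;V)$. Their second moments are locally bounded in time; see \cite{CM,FZ,BFLZ}. The result to be improved is the following.

\begin{theorem}[{\cite[Theorem 4.2]{BFLZ}}]\label{thm:old}
Let Assumption \ref{ass} and \eqref{Rh} hold, with $\nu\lambda_1>6\wK$ if $\gamma=1$. Put $\nu_\gamma=\nu$ for $\gamma<1$, $\nu_1=\nu-\wK/\lambda_1$, and
\[
\mathcal K_\gamma=\begin{cases}
K+\frac1\nu\|f\|^2_{V^*},&\gamma=0,\\
1+K+(1-\gamma)\big(\frac{2\gamma}{\lambda_1\nu}\big)^{\frac\gamma{1-\gamma}}\wK^{\frac1{1-\gamma}}+\frac2\nu\|f\|_{V^*}^2,&0<\gamma<1,\\
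1+K+\frac1\nu\|f\|^2_{V^*},&\gamma=1.
\end{cases}
\]
Suppose that $L+\frac{2\mathcal K_\gamma}{\nu\nu_\gamma}<\mu\le\frac{\nu}{c_0h^2}$. Then $\EE|r(t)|^2$ decays exponentially if $\gamma=0$. It is $O(t^{-p})$ for every $p$ if $0<\gamma<1$, and for every $p<\frac{\nu\lambda_1}{4\wK}-\frac12$ if $\gamma=1$.
\end{theorem}

\section{Data assimilation with multiplicative noise: convergence}\label{sec:up}

In this section $\wK<2\nu\lambda_1$ whenever $\gamma=1$, and in that case we set
\[
\kappa=\frac{\nu\lambda_1}{\wK}+\frac12,\qquad p_*=\kappa-1>0 .
\]
The energy balance of $u$ is governed by the function
\[
F(s)=K+\wK(s/\lambda_1)^\gamma+2\|f\|_{V^*}\sqrt s-2\nu s,\qquad s\ge0 .
\]
It is concave, nonnegative at $0$, and tends to $-\infty$. Let $s_*=\max\{s\ge0:F(s)\ge0\}$.

\begin{theorem}\label{thm:up}
Let Assumption \ref{ass} and \eqref{Rh} hold, with $\wK<2\nu\lambda_1$ if $\gamma=1$. Suppose that
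\begin{equation}\label{mu}
L+\frac{s_*}\nu<\mu\le\frac\nu{c_0h^2},
\end{equation}
and let $0<a<\mu-L-s_*/\nu$. Then there are $c,C>0$ such that, for all $t\ge2$,
\begin{equation}\label{rate}
\EE|r(t)|^2+\PP\big(|r(s)|^2>e^{-as}\text{ for some }s\ge t\big)\le
\begin{cases}
C\exp(-ct^{1-\gamma}),&\gamma<1,\\
Ct^{-p_*}(\log t)^{p_*+1},&\gamma=1.
\end{cases}
\end{equation}
Moreover, almost surely,
\begin{equation}\label{as}
\limsup_{t\to\infty}\frac1t\log|r(t)|^2\le-\Big(\mu-L-\frac{s_*}\nu\Big).
\end{equation}
\end{theorem}

\begin{remark}
Under the hypotheses of Theorem \ref{thm:old}, Young's inequality gives $F(s)\le\mathcal K_\gamma-\nu_\gamma s$. Hence $s_*\le\mathcal K_\gamma/\nu_\gamma$. So \eqref{mu} covers every case of Theorem \ref{thm:old}, and it at least halves the lower bound on $\mu-L$.
\end{remark}

The hypotheses of Theorem \ref{thm:up} are in force for the rest of the section. Fix $s_1>s_*$ with $a<\mu-L-s_1/\nu$. For small $c_2>0$, the concave function $F(s)+c_2s$ is negative at $s_1$, so its tangent there has a negative slope $-c_1$. Thus $F(s)+c_2s\le-c_1(s-s_1)$ for all $s\ge0$. By It\^o's formula the drift of $|u|^2$ is at most $F(\|u\|_V^2)$, and therefore
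\begin{equation}\label{energy}
\dd|u|^2+c_1(\|u\|_V^2-s_1)\dd t\le\dd M-c_2\|u\|_V^2\dd t,\qquad \dd M=2(u,G(u)\dd W).
\end{equation}

Part (i) of the next lemma is the computation of \cite[Lemma 4.3]{BFLZ}. Part (ii) replaces the fourth moments used there.

\begin{lemma}\label{lem:Y}
\begin{enumerate}[(i)]
\item The process $Y(t)=|r(t)|^2\exp\big((\mu-L)t-\frac1\nu\int_0^t\|u\|_V^2\dd s\big)$ is a supermartingale.
\item There is $c_3>0$ such that, for every stopping time $\tau$, on the event $\{\tau\le t\}$,
\[
\EE\big[|r(t)|^2\,\big|\,\cF_\tau\big]\le C+Ce^{-c_3(t-\tau)}\big(|u(\tau)|^2+|r(\tau)|^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The drift of $|r|^2$ is
\[
-2\nu\|r\|_V^2-2b(r,u,r)-2\mu(R_hr,r)+\|G(U)-G(u)\|^2 .
\]
By \eqref{b} and \eqref{nud}, it is at most $(L-\mu+\frac1\nu\|u\|_V^2)|r|^2$. So $Y$ is a nonnegative local supermartingale, and hence a supermartingale.

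(ii) We have $\|G(U)\|\le\|G(0)\|+\sqrt L|U|$ and $|R_hu|\le C\|u\|_V$. By \eqref{nud} and $\mu>L$, the drift of $|U|^2$ is at most
\[
-\nu\|U\|_V^2-\mu|U|^2+2\langle f,U\rangle+2\mu(R_hu,U)+\|G(U)\|^2\le-\tfrac{\mu-L}2|U|^2+C(1+\|u\|_V^2).
\]
By \eqref{energy}, if $C'$ is large then the drift of $\Psi=|U|^2+C'|u|^2$ is at most $C-c_3\Psi$ for some $c_3>0$. So $e^{c_3t}(\Psi(t)-C/c_3)$ is a local supermartingale, bounded below on bounded time intervals. The claim follows by optional stopping.
\end{proof}

Fix $\delta>0$ with $4\delta\le c_3$ and $a+4\delta\le\mu-L-s_1/\nu$. Given a horizon $t$ and a level $R$, define
\[
\tau_1=\inf\{s:|u(s)|^2\ge R\},\qquad
\tau_2=\inf\Big\{s:\int_0^s(\|u\|_V^2-s_1)\dd s'\ge\nu\delta t\Big\},\qquad \tau=\tau_1\wedge\tau_2 .
\]

\begin{prop}\label{prop:tau}
The following hold for all large $t$.
\begin{enumerate}[(i)]
\item If $\gamma<1$ and $R=c_1(s_1+\nu\delta)t$, then $\PP(\tau\le t)\le\exp(-ct^{1-\gamma})$.
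\item If $\gamma=1$ and $R=c_4t/\log t$ with $c_4>0$ small enough, then
\[
\PP(t'\le\tau\le t)\le C(\log t+t-t')R^{-\kappa},\qquad 0\le t'\le t .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Before $\tau_1$ we have $\dd[M]\le C(1+R^\gamma)\|u\|_V^2\dd t$. Apply \eqref{expmart} to $M(\cdot\wedge\tau_1)$, with $\alpha$ of order $(1+R^\gamma)^{-1}$ and threshold $c_1\nu\delta t/2$. For large $t$ this threshold exceeds $|u_0|^2$. By \eqref{energy}, outside an event of probability at most $\exp(-ct/(1+R^\gamma))$,
\begin{equation}\label{trunc}
|u(s)|^2+c_1\int_0^s(\|u\|_V^2-s_1)\dd s'<c_1\nu\delta t\qquad\text{for all finite }s\le\tau_1 .
\end{equation}
Inequality \eqref{trunc} excludes $\tau_2\le\tau_1\wedge t$. In case (i) it also excludes $\tau_1\le t$, which proves (i). In case (ii) the exceptional probability is at most $t^{-\kappa}$ when $c_4$ is small, and $\PP(t'\le\tau_1\le t)$ is bounded by Lemma \ref{lem:mom}(i).
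\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
By Lemma \ref{lem:Y}(ii), $\EE|r(t)|^2$ is bounded, so it suffices to consider large $t$. Choose $R$ as in Proposition \ref{prop:tau}, and let $\omega(t)$ denote the right-hand side of \eqref{rate}, with constants that may change. The proposition gives $\PP(\tau\le t)\le\omega(t)$. By the definition of $\tau_2$,
\begin{equation}\label{before}
|r(s)|^2\le Y(s)e^{\delta t-(a+4\delta)s},\qquad s\le\tau .
\end{equation}

\emph{Convergence in expectation.} By \eqref{before} and Lemma \ref{lem:Y}(i), $\EE[|r(t)|^2;\tau>t]\le Ce^{-3\delta t}$. On $\{\tau\le t\}$ we use Lemma \ref{lem:Y}(ii), together with $|u(\tau)|^2\le R$ and
\[
e^{-c_3(t-\tau)}|r(\tau)|^2\le e^{-4\delta(t-\tau)}Y(\tau)e^{\delta t-4\delta\tau}=Y(\tau)e^{-3\delta t}.
\]
This gives
\[
\EE|r(t)|^2\le Ce^{-3\delta t}+C\,\PP(\tau\le t)+CR\,\EE\big[e^{-c_3(t-\tau)};\tau\le t\big].
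\]
If $\gamma<1$, the last term is at most $Ct\,\PP(\tau\le t)\le\omega(t)$. If $\gamma=1$, we split it according to whether $\tau$ is smaller than $t'=t-(\kappa/c_3)\log t$. We obtain the bound
\[
CRt^{-\kappa}+CR^{1-\kappa}\log t\le Ct^{1-\kappa}(\log t)^\kappa=\omega(t).
\]

\emph{Pathwise convergence.} If $\tau>t$ and $\sup_sY(s)\le e^{\delta t}$, then \eqref{before} gives $|r(s)|^2\le e^{-as}$ on $[t/2,t]$. By the maximal inequality for nonnegative supermartingales,
\[
\PP\big(|r(s)|^2>e^{-as}\text{ for some }s\in[t/2,t]\big)\le\PP(\tau\le t)+|r(0)|^2e^{-\delta t}\le\omega(t).
\]
Summing over the horizons $2t,4t,8t,\dots$ completes the proof of \eqref{rate}. Letting $t\to\infty$ and then $a\uparrow\mu-L-s_*/\nu$ gives \eqref{as}.
\end{proof}

\section{Data assimilation with multiplicative noise: lower bounds}\label{sec:low}

\begin{theorem}\label{thm:low}
Let $D$ be the unit disc, $f=0$, $u_0=0$ and $\nu,\wK>0$. In each case below there are $U_0\in H$ and a coefficient $G$ with the stated property. The coefficient satisfies Assumption \ref{ass} with the given $\gamma,\wK$ and some $K,L$, and it does not depend on $\mu$ or $R_h$.
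\begin{enumerate}[(i)]
\item Let $\gamma=1$ and $\wK>2\nu\lambda_1$. For every spectral $R_h$ and every $\mu\ge0$,
\[
\PP\Big(\lim_{t\to\infty}|r(t)|=0\Big)=0,\qquad\limsup_{t\to\infty}\EE|r(t)|^2>0 .
\]
\item Let $\gamma=1$, $\wK<2\nu\lambda_1$ and $p>p_*$. For every spectral $R_h$ and every $\mu$ satisfying \eqref{mu}, there is $\eta>0$ such that
\[
\PP\Big(\sup_{s\ge t}|r(s)|>\eta\Big)\ge t^{-p}\ \text{ for all large }t,\qquad\limsup_{t\to\infty}t^{p+1}\,\EE|r(t)|^2=\infty .
\]
\item Let $\frac12<\gamma<1$. For every spectral $R_h$, every $\mu$ satisfying \eqref{mu} and every $\alpha>\frac{1-\gamma}\gamma$,
\[
\limsup_{t\to\infty}e^{t^\alpha}\,\EE|r(t)|^2=\infty .
\]
In particular, the convergence in mean square is not exponential.
\end{enumerate}
\end{theorem}

One construction serves for all three cases. After describing it, we show that four coordinates of the error cannot collapse (Lemma \ref{lem:pers}) and that they are amplified when $u$ is large (Proposition \ref{prop:amp}). Throughout, $\frac12<\gamma\le1$, $\mu\ge0$ and $R_h$ is spectral.

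\subsection{Construction of the noise}
Rotations act unitarily on $H$. They commute with $A$ and preserve $b$. Let $H=\bigoplus_{m\ge0}H_m$ be the decomposition by angular wave number. The elements of $H_0$ are the \emph{circular} fields $\Omega(|\xi|)\xi^\perp$. We shall often use that
\begin{equation}\label{circ}
b(v_1,v_2,v_3)=0\quad\text{whenever two of the three arguments are circular.}
\end{equation}
Indeed, the remaining argument may be replaced by its average over rotations. Then $(v_1\cdot\nabla)v_2$ is parallel to $\xi$, while $v_3$ is orthogonal to $\xi$.

The eigenvalues of $A$ on $H_m$ are the squares of the positive zeros of the Bessel function $J_{m+1}$ \cite{Kel}. In particular, the first eigenfunction is circular. Let $e_0,\dots,e_4$ be the first five normalized circular eigenfunctions, so that $Ae_0=\lambda_1e_0$. Put
\[
x(v)=(v,e_0),\qquad y(v)=\big((v,e_j)\big)_{j=1}^4\in\RR^4 .
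\]
Let $Q$ be the orthogonal projection onto ${\rm span}\{e_1,\dots,e_4\}\oplus H_0^\perp$, and let $Q^\perp=\Id-Q$. Let $P$ be the orthogonal projection onto the circular fields orthogonal to $e_0,\dots,e_4$. These projections commute with $A$ and $R_h$.

Write $v^\ell(\xi)=\ell^{-1}v(\xi/\ell)$; this scaling preserves the $L^2$ norm. Lemma \ref{lem:test} provides a circular field $\bar u$ and fields $\varphi_1,\dots,\varphi_d$ of wave number $m\ge2$, all smooth and compactly supported. Set
\[
N_n=2^n,\qquad a_n=\frac{N_n^\gamma}n,\qquad\ell_n=\frac{n^2}{N_n^\gamma},\qquad\text{so that }a_n\ell_n=n .
\]
All sums over levels $n$ start from a fixed large integer. It is chosen so that $\ell_n$ decreases from there on and the rescaled fields are supported in $D$.

Fix $\widehat K\in(0,\wK)$, to be specified later, and $\varepsilon\in(0,\frac18)$ with
\begin{equation}\label{eps}
\widehat K\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2+4\varepsilon^2<\wK .
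\end{equation}
Let $\mathcal I_n=[(1-\varepsilon)N_n,(1+\varepsilon)N_n]$ for $n\ge1$. Let $\varsigma$ be the continuous function equal to $x$ for $x\le1$, equal to $N_n$ on $\mathcal I_n$, and affine in the gaps. Then $\sigma=\widehat K^{1/2}(1+\varepsilon)(1+\varsigma^2)^{\gamma/2}$ is Lipschitz, and
\begin{equation}\label{sigma}
\widehat K(1+x^2)^\gamma\le\sigma(x)^2\le\widehat K\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2(1+x^2)^\gamma .
\end{equation}
Let $\chi_n$ equal $0$ up to the right end of $\mathcal I_{n-1}$, equal $1$ from the left end of $\mathcal I_n$ on, and be affine in between. The functions $\sigma$ and $\chi_j$ are all constant on each $\mathcal I_n$. Finally, let $g(v)=\varepsilon\min\{|Qv|,(1+|v|^2)^{\gamma/2}\}$.

Label the coordinates of $W$ as $\beta_0,\beta_n,\beta'_j,\beta''_{n,i}$, and define
\begin{equation}\label{G}
\begin{split}
G(v)\dd W={}&\sigma(x(v))\,e_0\dd\beta_0+\sum_na_n\chi_n(x(v))\,P\bar u^{\ell_n}\dd\beta_n\\
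&+g(v)\sum_{j=1}^4e_j\dd\beta'_j+(|y(v)|\wedge1)\sum_n\sum_{i=1}^d\frac1n\varphi_i^{\ell_n}\dd\beta''_{n,i}.
\end{split}
\end{equation}
The functions $a_n\chi_n'$ are uniformly bounded and have disjoint supports, so $G$ is Lipschitz. Moreover $\sum_na_n^2\chi_n(x)^2=o(|x|^{2\gamma})$ as $|x|\to\infty$. With \eqref{eps} and \eqref{sigma}, this shows that Assumption \ref{ass} holds for some $K$. We take $U_0=e_1$.

The second line of \eqref{G} vanishes when $Qv=0$. By \eqref{circ} and uniqueness, the solution of \eqref{NS} is $u=xe_0+z$, where $x(0)=0$ and
\begin{equation}\label{xz}
\dd x=-\nu\lambda_1x\dd t+\sigma(x)\dd\beta_0,\qquad z(t)=\sum_na_n\int_0^t\chi_n(x(s))\,e^{-\nu(t-s)A}P\bar u^{\ell_n}\dd\beta_n(s).
\end{equation}
In particular $u$ is circular and $Qu=0$. We write $y=y(U)=y(r)$, so that $|y(0)|=1$ and $|y|\le|Qr|$.

Let $\cX$ be the $\sigma$-algebra generated by $\beta_0$. Let $(\cG_t)$ be the augmented filtration of $W$, enlarged by the whole paths of $\beta_0$ and of all the $\beta_n$. The path of $u$ is $\cG_0$-measurable, and $\beta'_j,\beta''_{n,i}$ are independent $(\cG_t)$-Brownian motions.

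\subsection{Persistence of the error}
Define
\[
\theta=\frac{g(U)}{|y|},\qquad\Theta(t)=\int_0^t\theta^2\dd s,\qquad\Lambda(s,t)=\int_s^t\big(1+|r|^{4-2\gamma}\big)\dd s' .
\]

\begin{lemma}\label{lem:pers}
Almost surely, $y$ never vanishes. There is $C_0$ with the following property. For every finite $(\cG_t)$-stopping time $S$ and every $R>0$, with probability at least $1-e^{-R}$ given $\cG_S$,
\[
\log|y(t)|\ge\log|y(S)|+\tfrac14\big(\Theta(t)-\Theta(S)\big)-C_0\Lambda(S,t)-R\qquad\text{for all }t\ge S .
\]
\end{lemma}

\begin{proof}
Since $U-Qr$ is circular, \eqref{circ} gives $b(U,U,e_j)=-b(Qr,e_j,Qr)$. Hence $\dd y=\mathsf d\dd t+g(U)\dd\beta'$ with $|\mathsf d|\le C(|y|+|Qr|^2)$. In $\RR^4$ we have $\Delta\log|y|=2|y|^{-2}$. So, until $y$ vanishes,
\begin{equation}\label{logy}
\dd\log|y|=\Big(\theta^2+\frac{y\cdot\mathsf d}{|y|^2}\Big)\dd t+\dd M',\qquad[M']=\Theta,
\end{equation}
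where $M'$ is a $(\cG_t)$-local martingale. From $|Qr|\le|U|$ we get $g(U)\ge\varepsilon\min\{|Qr|,|Qr|^\gamma\}$. Therefore
\[
\frac{|\mathsf d|}{|y|}\le C+C\theta\,\frac{|Qr|^2}{g(U)}\le\frac{\theta^2}4+C_0\big(1+|r|^{4-2\gamma}\big).
\]
Now apply \eqref{expmart}, with $\alpha=1$, to the increments of $-M'$ after $S$. This proves the inequality up to the first zero of $y$. Taking $S=0$ and $R\to\infty$ shows that there is no such zero.
\end{proof}

\subsection{Amplification of the error}
By Lemma \ref{lem:pers}, the error grows whenever $\Theta$ increases fast. Let $t_0\in(0,1]$ be the constant of Lemma \ref{lem:x}(i), and call $t_0\NN$ the \emph{grid}. A positive grid point $T$ is an \emph{$n$-burst} if
\[
|x(t)-N_n|\le\varepsilon N_n/2\qquad\text{for all }t\in[T-t_0,T+2t_0].
\]
Set $\Gamma_n=N_n^{2\gamma}\exp(-n^{3/4})$. Constants below do not depend on $n$ or $T$.

\begin{prop}\label{prop:amp}
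Let $n$ be large, and let $\mathcal E$ be the event
\[
|r(T)|\le\frac{\varepsilon N_n^\gamma}4,\qquad\sup_{[T,T+2t_0]}|y|\le e^{-n^2},\qquad\Theta(T+2t_0)-\Theta(T)\le\Gamma_n .
\]
Then $\PP(\mathcal E\,|\,\cX)\le Cn^{-1/2}$ on the event that $T$ is an $n$-burst.
\end{prop}

We first show that during a burst $u$ is often close to a large multiple of the vortex. Write
\[
N=N_n,\qquad\ell=\ell_n,\qquad\rho=n^{4/3},\qquad\lambda=\rho\ell^{-2},\qquad\tau=\vartheta\ell^2,
\]
where $\vartheta\in(0,1)$ is a constant chosen in the next proof. Since $\gamma>\frac12$, we have $N=o(\ell^{-2})$. For $0\le k<k_n=\lfloor t_0/(2\tau)\rfloor$, let $s_k=T+t_0+2k\tau$ and $I_k=[s_k+\tau,s_k+2\tau]$. With $\delta_0$ from Lemma \ref{lem:test}, call $I_k$ \emph{good} if
\[
\|\nabla(u(t)-\rho\bar u^\ell)\|_\infty\le\delta_0\lambda/2\qquad\text{for all }t\in I_k .
\]

\begin{lemma}\label{lem:good}
There is $\vartheta$ such that the following holds for large $n$. On the event that $T$ is an $n$-burst, with probability at least $1-Cn^{-1/2}$ given $\cX$, we have $\|\nabla u\|_\infty\le\ell^{-5}$ on $[T,T+2t_0]$, and at least $N^{2\gamma}\exp(-Cn^{2/3})$ of the intervals $I_k$ are good.
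\end{lemma}

\begin{proof}
We condition on $\cX$. Put $\|v\|_\ell=\ell|A^{1/2}v|+\ell^3|A^{3/2}v|$. The Stokes semigroup contracts this norm, and $\|\nabla v\|_\infty\le C\ell^{-2}\|v\|_\ell$ by \eqref{sob}. Since $\bar u^{\ell_j}$ is compactly supported in $D$, we have $|A^{i/2}\bar u^{\ell_j}|\le C\ell_j^{-i}$ for $i=0,\dots,5$. Since $\bar u$ has zero mean, $|(\bar u^{\ell_j},v)|\le C\ell_j^2\|\nabla v\|_\infty$. Hence $|A^{-3/2}\bar u^{\ell_j}|\le C\ell_j^2$.

During the burst, $\chi_j(x)=\mathbf 1_{j\le n}$. So for $t\in[T,T+2t_0]$,
\begin{equation}\label{zdec}
z(t)=e^{-\nu(t-T+t_0)A}z(T-t_0)+\sum_{j\le n}a_j\int_{T-t_0}^te^{-\nu(t-s)A}P\bar u^{\ell_j}\dd\beta_j .
\end{equation}
The norm of the first term in $D(A^{3/2})$ is at most $C|A^{-1}z(T-t_0)|$. By \eqref{xz} and the identity $\int_0^\infty|A^{1/2}e^{-\nu sA}v|^2\dd s=|v|^2/(2\nu)$,
\[
\EE\big[|A^{-1}z(T-t_0)|^2\,\big|\,\cX\big]\le C\sum_ja_j^2\ell_j^4\le C .
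\]
For the second term of \eqref{zdec} we use the same identity, and also the maximal inequality for stochastic convolutions with a contraction semigroup \cite[Chapter 6]{DPZ}. As $\sum_{j\le n}a_j^2\le Cn^2\ell^{-2}$, we find
\begin{gather*}
\EE\big[\|z(t)\|_\ell^2\,\big|\,\cX\big]\le C+C\sum_{j\le n}a_j^2(\ell^2+\ell^6\ell_j^{-4})\le Cn^2,\\
\EE\Big[\sup_{[T,T+2t_0]}|A^{3/2}z|^2\,\Big|\,\cX\Big]\le Cn^2\ell^{-8}.
\end{gather*}
The second bound gives the claim on $\|\nabla u\|_\infty$. By the first, each event $\mathcal D_k=\{\|z(s_k)\|_\ell\le n^{5/4}\}$ fails with probability at most $Cn^{-1/2}$. By Markov's inequality, at least $k_n/2$ of them occur, except with probability $Cn^{-1/2}$.

Let $\mathsf b(t)=(\beta_n(t)-\beta_n(s_k))/\ell$. Let $\mathcal D'_k$ be the event that, for all $t\in[s_k,s_k+2\tau]$,
\[
\Big|\mathsf b(t)-n^{1/3}\min\Big\{1,\frac{t-s_k}\tau\Big\}\Big|\le1,\qquad
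\Big\|\sum_{j<n}a_j\int_{s_k}^te^{-\nu(t-s)A}P\bar u^{\ell_j}\dd\beta_j\Big\|_\ell\le n^{5/4}.
\]
By the Cameron--Martin theorem, the first condition has probability at least $c\exp(-n^{2/3}/(2\vartheta))$. The second is independent of it, and by the maximal inequality it has probability at least $1-Cn^{-1/2}$. Thus $q_n=\PP(\mathcal D_k')\ge\exp(-Cn^{2/3})$. Moreover $\mathcal D'_k$ is independent of $\cX$ and of the past before $s_k$. The martingale $\sum_k\mathbf 1_{\mathcal D_k}(\mathbf 1_{\mathcal D_k'}-q_n)$ has variance at most $k_n$. So, except with probability $Cn^{-1/2}+16/(k_nq_n^2)\le Cn^{-1/2}$, the event $\mathcal D_k\cap\mathcal D'_k$ occurs for at least $k_nq_n/4\ge N^{2\gamma}\exp(-Cn^{2/3})$ indices $k$.

It remains to check that $I_k$ is good for these $k$. Integration by parts gives
\[
a_n\int_{s_k}^te^{-\nu(t-s)A}P\bar u^\ell\dd\beta_n=n\,\mathsf b(t)P\bar u^\ell-n\nu\int_{s_k}^t\mathsf b(s)e^{-\nu(t-s)A}AP\bar u^\ell\dd s .
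\]
Hence $\|z(t)-\rho P\bar u^\ell\|_\ell\le C(n^{5/4}+\vartheta\rho)$ on $I_k$, with $C$ independent of $\vartheta$. Also $\|\nabla(\bar u^\ell-P\bar u^\ell)\|_\infty\le C$. Therefore
\[
\|\nabla(u-\rho\bar u^\ell)\|_\infty\le C\lambda(n^{-1/12}+\vartheta)+C(N+\rho)\qquad\text{on }I_k .
\]
This is at most $\delta_0\lambda/2$ if $\vartheta$ is small and $n$ is large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:amp}]
We work on the $\cG_0$-measurable event that $T$ is an $n$-burst and the conclusions of Lemma \ref{lem:good} hold. It suffices to show that $\PP(\mathcal E\,|\,\cG_T)\le Cn^{-1/2}$ there. We may assume $|r(T)|\le\varepsilon N^\gamma/4$.

\emph{Step 1: an energy bound.} Let $T'$ be the minimum of $T+2t_0$ and the first time after $T$ at which $|r|=\varepsilon N^\gamma/2$. On $[T,T']$, both $x(u)$ and $x(U)$ lie in $\mathcal I_n$. So on this interval the first line of \eqref{G} cancels in the equation for $r$, and $g(U)=\varepsilon|Qr|$. On $\mathcal E$ it follows that
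\begin{equation}\label{Qsmall}
\int_T^{T'}|Qr|^2\dd t=\varepsilon^{-2}\int_T^{T'}|y|^2\dd\Theta\le e^{-n^2}.
\end{equation}
By \eqref{circ}, $|b(r,u,r)|=|b(Qr,u,Qr)|\le\ell^{-5}|Qr|^2$. Since $(R_hr,r)\ge0$, It\^o's formula gives, for $t\in[T,T']$,
\[
|r(t)|^2+2\nu\int_T^t\|r\|_V^2\dd s\le|r(T)|^2+C\ell^{-5}\int_T^t|Qr|^2\dd s+M''(t).
\]
Here $M''$ is a stochastic integral with respect to $\beta'$ and $\beta''$, and $\dd[M'']\le C|y|^2|Qr|^2\dd t$. By \eqref{doob}, after removing from $\mathcal E$ an event of probability at most $Ce^{-n^2}$, we have $|M''|\le1$ on $[T,T']$. Call the remaining event $\mathcal E'$. On $\mathcal E'$ the right-hand side above is at most $\varepsilon^2N^{2\gamma}/16+2$. Hence
\begin{equation}\label{Vbound}
T'=T+2t_0,\qquad\int_T^{T+2t_0}\|r\|_V^2\dd t\le CN^2\qquad\text{on }\mathcal E' .
\end{equation}

\emph{Step 2: linearization.} Define
\[
\bar r(t)=e^{-(t-T)(\nu A+\mu R_h)}Q^\perp r(T),\qquad v=u+\bar r,\qquad\tilde r=r-\bar r .
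\]
Then $U=v+\tilde r$ and $Q\tilde r=Qr$. The path of $v$ is circular and $\cG_T$-measurable. On $\mathcal E'$, by \eqref{circ},
\[
\frac{\rm d}{{\rm d}t}Q^\perp\tilde r+(\nu A+\mu R_h)Q^\perp\tilde r=-Q^\perp B(Qr,Qr),\qquad Q^\perp\tilde r(T)=0 .
\]
By \eqref{sob}, $|A^{-3/2}B(w,w)|\le C|w|^2$. So \eqref{Qsmall} gives $|A^{-3/2}Q^\perp\tilde r|\le Ce^{-n^2}$, and then $\int_T^{T+2t_0}|A^{-3/2}\tilde r|^2\dd t\le Ce^{-n^2}$. The integral bound in \eqref{Vbound} also holds for $\bar r$, hence for $\tilde r$. Using $|A^{1/4}w|\le|A^{-3/2}w|^{1/8}|A^{1/2}w|^{7/8}$, we obtain for large $n$
\begin{equation}\label{small}
\int_T^{T+2t_0}|A^{1/4}\tilde r|^2\dd t\le CN^2e^{-n^2/8}\le\lambda^{-3}\qquad\text{on }\mathcal E' .
\end{equation}

\emph{Step 3: testing on a good interval.} Let $I=[s,s']$ be good. On $I$ we have $t-T\ge t_0$, so $\|\nabla\bar r\|_\infty\le CN\le\delta_0\lambda/2$. Also $\lambda|I|=\vartheta n^{4/3}$, whereas $\log\lambda\le Cn$. Thus Lemma \ref{lem:test} applies to $v$ on $I$. It gives a $\cG_T$-measurable function $\psi$ with values in $H_m$. Put
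\[
Z(t)=\sum_{j}\sum_{i=1}^d\frac1j\int_s^t(\varphi_i^{\ell_j},\psi)\dd\beta''_{j,i},\qquad
\Upsilon=(r(s),\psi(s))+\int_I(|y|\wedge1)\dd Z .
\]
Given $\cG_s$, the variable $Z(s')$ is a centred Gaussian. By the last inequality in \eqref{psi}, its standard deviation satisfies $\Sigma\ge c/n$.

Only $\beta''$ drives the component of $r$ in $H_m$. We test the equation for $r$ with $\psi$, and use $\psi(s')=0$ and \eqref{circ}. With $\cL_v$ as in Appendix \ref{app:B}, we get
\[
\Upsilon=-\int_I\Big[\big(Qr,\ \psi'-\nu A\psi+\cL_v^*\psi-\mu R_h\psi\big)+b(\tilde r,\psi,\tilde r)\Big]\dd t .
\]
By \eqref{circ} and \eqref{sob},
\[
|b(\tilde r,\psi,\tilde r)|=|b(Q^\perp\tilde r,\psi,Qr)+b(Qr,\psi,\tilde r)|\le C|Qr|\,|A^{3/4}\psi|\,|A^{1/4}\tilde r| .
\]
From \eqref{psi} and \eqref{small} we conclude that, on $\mathcal E'$,
\begin{equation}\label{Ups}
|\Upsilon|\le C\Big(\int_I|Qr|^2\dd t\Big)^{1/2}\le C_1\big(\Theta(s')-\Theta(s)\big)^{1/2}\sup_I|y| .
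\end{equation}

\emph{Step 4: $\Upsilon$ is rarely small.} Let $\mathcal B_I$ be the event that
\[
|y|\le1\text{ and }g(U)=\varepsilon|Qr|\text{ on }I,\qquad\Theta(s')-\Theta(s)\le n^{-4},\qquad|\Upsilon|\le C_1n^{-2}\sup_I|y| .
\]
We claim that $\PP(\mathcal B_I\,|\,\cG_s)\le Cn^{-1/2}$. On $\mathcal B_I$, the drift in \eqref{logy} is bounded in modulus by $C(1+\theta^2)$. By \eqref{doob}, outside a part of $\mathcal B_I$ of probability at most $n^{-2}$, we have $|M'-M'(s)|\le1/n$ on $I$. Then
\[
\Big|\frac{|y(t)|}{|y(s)|}-1\Big|\le\frac3n,\qquad t\in I .
\]
By \eqref{doob} again, outside a further event of probability at most $9/n$,
\[
\Big|\int_I\Big(\frac{|y(t)|}{|y(s)|}-1\Big)\dd Z\Big|\le\Sigma n^{-1/2}.
\]
On the rest of $\mathcal B_I$ we therefore have
\[
\Big|\frac{(r(s),\psi(s))}{|y(s)|}+Z(s')\Big|\le\Sigma n^{-1/2}+2C_1n^{-2}\le C\Sigma n^{-1/2}.
\]
The first summand on the left is $\cG_s$-measurable, and the conditional density of $Z(s')$ is at most $1/\Sigma$. The claim follows.

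By Markov's inequality, except with probability $Cn^{-1/2}$, the event $\mathcal B_I$ fails for at least half of the good intervals. On $\mathcal E'$, by \eqref{Ups}, $\Theta$ increases by more than $n^{-4}$ on each of these intervals. The total increase is then at least $\frac12n^{-4}N^{2\gamma}\exp(-Cn^{2/3})>\Gamma_n$, which is impossible on $\mathcal E'$. Hence $\PP(\mathcal E'\,|\,\cG_T)\le Cn^{-1/2}$.
\end{proof}

An $n$-burst is only guaranteed to raise the error to $e^{-n^2}$. A chain of bursts of decreasing levels raises it to a fixed size.

\begin{coro}\label{cor:chain}
Let $n_1>\dots>n_J$ be large integers, and put $n_0=T_0=0$. Let $T_1,\dots,T_J$ be $\cX$-measurable grid points. Let $E\in\cX$ be an event on which each $T_j$, $j\ge1$, is an $n_j$-burst, and $T_j\ge T_{j-1}+2t_0$ for $j\ge2$. Then there is an event $\mathcal N$ with $\PP(\mathcal N)\le C\,\PP(E)\sum_{j=1}^Jn_j^{-1/2}$ such that the following holds on $E\setminus\mathcal N$. If
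\begin{equation}\label{chain}
|r(T_j)|\le\frac{\varepsilon N_{n_j}^\gamma}4,\qquad n_{j-1}^2+n_j+C_0\Lambda(T_{j-1},T_j+2t_0)\le\frac{\Gamma_{n_j}}4,\qquad1\le j\le J,
\end{equation}
then $\log|r(T_J+2t_0)|\ge-2n_J^2-C_0\Lambda(T_J,T_J+2t_0)$.
\end{coro}

\begin{proof}
Let $S_j=\inf\{t\ge T_j:\log|y(t)|\ge-n_j^2\}$. These are $(\cG_t)$-stopping times, and $S_0=0$. Let $\mathcal N\subset E$ collect the following exceptional events: those of Proposition \ref{prop:amp} at each $T_j$; those of Lemma \ref{lem:pers} at each finite $S_{j-1}$, with $R=n_j$; and that of Lemma \ref{lem:pers} at $S_J$, if finite, with $R=n_J$. Conditioning on $\cX$ gives the bound on $\PP(\mathcal N)$.

We show by induction that $S_j\le T_j+2t_0$. Suppose this holds for $j-1$, so that $S_{j-1}\le T_j$, but fails for $j$. Then the first two conditions of Proposition \ref{prop:amp} hold at $T_j$. The third must fail, so $\Theta(T_j+2t_0)-\Theta(T_j)>\Gamma_{n_j}$. Lemma \ref{lem:pers} at $S_{j-1}$ and \eqref{chain} give $\log|y(T_j+2t_0)|\ge0$, a contradiction. Finally, apply Lemma \ref{lem:pers} at $S_J$ and use $|r|\ge|y|$.
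\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
Set $\widehat\kappa=\frac12+\nu\lambda_1/\widehat K$. A \emph{cycle} is a passage of $x$ from $2$ to $1$ and back to $2$. Let $S(t)$ be the first visit of $x$ to $2$ after time $t$. The cycles following $S(t)$ are independent, identically distributed, and independent of $\cF_{S(t)}$. By Lemma \ref{lem:x}(iv), their mean length $\mathsf m$ is finite, and $\EE[S(t)-t]\le C$.

\begin{proof}[Proof of (i)]
Choose $\widehat K\in(2\nu\lambda_1,\wK)$, so that $\frac12<\widehat\kappa<1$. Fix $\alpha\in(\widehat\kappa,1)$ and $q\in(1,1/\alpha)$. For a large integer $n_*$ and any $J\ge1$, set
\[
n_j=\lceil n_*q^{J-j}\rceil,\qquad w_j=N_{n_j}^{2\alpha},\qquad\bar t=2w_1,\qquad\mathcal W_j=[\bar t-2w_j,\bar t-w_j],\qquad1\le j\le J .
\]
For large $n_*$ we have $w_j\ge2w_{j+1}$, so the windows $\mathcal W_j$ follow one another. The last window has a length independent of $J$, and it moves to infinity as $J\to\infty$.

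By Lemma \ref{lem:x}(i) and (iii), a cycle contains the whole time interval of an $n$-burst with probability at least $cN_n^{-2\widehat\kappa}$. By Wald's identity, the mean time from any given instant to the end of the next such cycle is at most $CN_n^{2\widehat\kappa}$. So $\mathcal W_j$ contains the interval of an $n_j$-burst, except with probability $CN_{n_j}^{2\widehat\kappa-2\alpha}$. Let $E$ be the event that this happens for all $j$, and let $T_j$ be the first such burst.

Let $\mathcal D$ be the event that, for all $j$,
\[
\Lambda(\bar t-2w_j,\bar t)\le n_jw_j,\qquad|r(T)|^2\le n_jw_j\quad\text{at all grid points }T\in\mathcal W_j .
\]
For $j\ge2$ we have $n_{j-1}\le qn_j+1$, hence $w_{j-1}\le4N_{n_j}^{2\alpha q}$. Since $\alpha q<1$, condition \eqref{chain} holds on $E\cap\mathcal D$ once $n_*$ is large. Put $\eta=\exp(-2n_*^2-C_0n_*N_{n_*}^{2\alpha})$. Corollary \ref{cor:chain} gives, uniformly in $J$,
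\begin{equation}\label{nosync}
\PP\big(\mathcal D\cap\{|r(T)|<\eta\text{ at all grid points }T\in\mathcal W_J\}\big)\le\PP(E^c)+\PP(\mathcal N)\le Cn_*^{-1/2}.
\end{equation}

Fix $R>0$ and take $n_*\ge2(1+R^2)$. If $\sup_t|r(t)|\le R$ and $r(t)\to0$, then the event in \eqref{nosync} occurs for all large $J$. By Fatou's lemma, $\PP(\sup_t|r(t)|\le R,\ r(t)\to0)\le Cn_*^{-1/2}$. Letting $n_*\to\infty$ and then $R\to\infty$, we get $\PP(r(t)\to0)=0$.

Suppose now that $\EE|r(t)|^2\to0$. Then $\EE|r(t)|^2$ is bounded, and Markov's inequality gives $\PP(\mathcal D^c)\le C\sum_jn_j^{-1}\le C/n_*$. Letting $J\to\infty$ in \eqref{nosync} yields $1-C/n_*\le Cn_*^{-1/2}$. This is false for large $n_*$.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
In case (ii), choose $\widehat K<\wK$ so that $\widehat\kappa-1<p$. In case (iii), take $\widehat K=\wK/2$. Fix a large integer $n_*$, and let $t$ be a large grid point. Let $n_1$ be the least integer with $\Gamma_{n_1}\ge t\log t$, so that $N_{n_1}=t^{1/(2\gamma)+o(1)}$. Put $n_{j+1}=\lceil n_j/2\rceil$, and stop at the first $J$ with $n_J\le2n_*$. Then $n_J>n_*$, $4^J=t^{o(1)}$ and $\sum_jn_j^{-1/2}\le Cn_*^{-1/2}$.

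Call a cycle \emph{successful} if $x$ reaches $1$ within time $t$, and before that does the following. It hits $N_{n_1}$. Then, for $j=1,\dots,J$ in turn, it stays within $\varepsilon N_{n_j}/2$ of $N_{n_j}$ for a time $4t_0$ and, if $j<J$, descends to $N_{n_{j+1}}$ within a further time $n_j/(\nu\lambda_1)$. By Lemma \ref{lem:x}, each stay and each descent has conditional probability at least $\frac12$. So the probability $\mathsf p$ of success is at least $4^{-J}\pi(N_{n_1})-2e^{-\nu\lambda_1t}$, with $\pi$ as in that lemma. Hence
\begin{equation}\label{psucc}
\mathsf p\ge t^{-\widehat\kappa-o(1)}\quad\text{if }\gamma=1,\qquad\mathsf p\ge\exp\big(-t^{\frac{1-\gamma}\gamma+o(1)}\big)\quad\text{if }\tfrac12<\gamma<1 .
\end{equation}

Let $E$ be the event that the first successful cycle after $S(t)$ starts by time $S(t)+t$. The probability that this happens with the $i$-th cycle is at least $\mathsf p\,(1-(i-1)\mathsf p-(i-1)\mathsf m/t)$. Summing over $i\le\lceil\frac14\min\{1/\mathsf p,t/\mathsf m\}\rceil$, we get $\PP(E)\ge c\min\{1,t\mathsf p\}$. On $E$, this cycle provides $n_j$-bursts $T_j\ge t$ with
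\[
T_1+2t_0\le S(t)+2t,\qquad2t_0\le T_j-T_{j-1}\le Cn_j\quad(j\ge2).
\]

The event $E'=\{S(t)\le2t,\ \Lambda(0,t)\le t\sqrt{\log t}\}$ belongs to $\cF_{S(t)}$, so it is independent of $E$. By Lemma \ref{lem:Y}(ii) for $\gamma=1$, and Lemma \ref{lem:mom}(ii) for $\gamma<1$, the moment $\EE|r|^{4-2\gamma}$ is bounded in time. Hence $\PP(E')\to1$ as $t\to\infty$.

Put $\eta=\frac12\exp(-8n_*^2-4C_0t_0)$, and let $\mathcal C_t$ be the event that
\[
|r(T)|\le\eta\quad\text{and}\quad\int_T^{T+t_0}|r|^{4-2\gamma}\dd s\le t_0\qquad\text{for all grid points }T\ge t .
\]
On $\mathcal C_t$ we have $\Lambda(T,T')\le2(T'-T)$ for grid points $t\le T\le T'$. Consider the second condition in \eqref{chain} on $E\cap E'\cap\mathcal C_t$. Its left side is at most $Ct\sqrt{\log t}$ for $j=1$, and at most $Cn_j^2$ for $j\ge2$. So \eqref{chain} holds there when $n_*$ and $t$ are large. Off $\mathcal N$, Corollary \ref{cor:chain} then gives $|r(T_J+2t_0)|\ge2\eta$, contrary to the definition of $\mathcal C_t$. Thus $E\cap E'\cap\mathcal C_t\subset\mathcal N$. With $n_*$ so large that $\PP(\mathcal N)\le\PP(E)/4$, we obtain for large $t$
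\begin{equation}\label{final}
\PP(\mathcal C_t^c)\ge\PP(E)\PP(E')-\PP(\mathcal N)\ge\tfrac12\PP(E)\ge c\min\{1,t\mathsf p\}.
\end{equation}

Since $\mathcal C_t^c\subset\{\sup_{s\ge t}|r(s)|>\eta\}$, the first claim in (ii) follows from \eqref{psucc} and \eqref{final}. For the remaining claims, Markov's inequality gives
\[
\PP(\mathcal C_t^c)\le C\sum_{T\in t_0\NN,\ T\ge t}\ \sup_{s\in[T,T+t_0]}\big(\EE|r(s)|^2+\EE|r(s)|^{4-2\gamma}\big).
\]
If $\gamma=1$ and $\EE|r(s)|^2=O(s^{-p-1})$, this is $O(t^{-p})$. If $\gamma<1$, then $\EE|r|^{4-2\gamma}\le C(\EE|r|^2)^{1/2}$ by the Cauchy--Schwarz inequality and Lemma \ref{lem:mom}(ii). So $\EE|r(s)|^2=O(e^{-s^\alpha})$ would give $\PP(\mathcal C_t^c)=O(e^{-t^\alpha/3})$. Each of these bounds contradicts \eqref{psucc} and \eqref{final}.
\end{proof}

\begin{remark}\label{rem:open}
For large $t$, the event $\{\sup_{s\ge t}|r(s)|>\eta\}$ is contained in the event in \eqref{rate}. So \eqref{rate} is false in general if $p_*$ is replaced by any larger number. For the mean square alone, we have shown only that the best general exponent lies in $[p_*,p_*+1]$. For $\frac12<\gamma<1$, the best general power of $t$ in the stretched exponential lies in $[1-\gamma,(1-\gamma)/\gamma]$. We do not know whether the mean-square convergence is always exponential when $0<\gamma\le\frac12$, nor what happens when $\gamma=1$ and $\wK=2\nu\lambda_1$.
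\end{remark}

\appendix

\section{A priori estimates}\label{app:A}

\begin{lemma}\label{lem:mom}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(i)]
\item If $\gamma=1$ and $\wK<2\nu\lambda_1$, then for all large $R$ and all $0\le t'\le t$,
\[
\PP\Big(\sup_{[t',t]}|u|^2\ge R\Big)\le C(\log R+t-t')R^{-\kappa}.
\]
\item If $\gamma<1$, $\mu\ge0$ and $R_h$ is spectral, then $\sup_t\EE(|u(t)|^q+|U(t)|^q)<\infty$ for every $q\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Completing the square in $\|u\|_V$ and using the Poincar\'e inequality gives
\[
-2\nu\|u\|_V^2+2\langle f,u\rangle\le-2\nu\lambda_1|u|^2+C(1+|u|).
\]
Let $\Xi=1+|u|^2$ and $1\le q<\kappa$. Since $(2\kappa-1)\wK=2\nu\lambda_1$, the drift of $\Xi^q$ is at most
\begin{equation}\label{driftq}
q\,\Xi^{q-1}\big[-2\nu\|u\|_V^2+2\langle f,u\rangle+(2q-1)\|G(u)\|^2\big]\le-2\wK(\kappa-q)\Xi^q+C\Xi^{q-1/2},
\end{equation}
with $C$ independent of $q$. Expectations below are justified by localization and Fatou's lemma.

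Take first $q=\max\{1,\kappa-\frac12\}$. Young's inequality shows that this moment of $\Xi$ is bounded in time. Hence $\EE\,\Xi(t)^{q-1/2}\le C$, uniformly in $t$ and in $q<\kappa$. Returning to \eqref{driftq} with an integrating factor, we get $\EE\,\Xi(t')^q\le C/(\kappa-q)$. Now stop at the first time after $t'$ at which $|u|^2\ge R$. This gives
\[
R^q\,\PP\Big(\sup_{[t',t]}|u|^2\ge R\Big)\le\frac C{\kappa-q}+C(t-t').
\]
The choice $q=\kappa-1/\log R$ proves (i).

(ii) Since $R_h$ is an orthogonal projection, $-2\mu(R_h(U-u),U)\le\frac\mu2|u|^2$. So, for large $C'$, the process $\Psi=1+|U|^2+C'|u|^2$ has drift at most $C-c\Psi$, and $\dd[\Psi]\le C\Psi^{1+\gamma}\dd t$. As $\gamma<1$, the drift of $\Psi^q$ is at most $C_q-c_q\Psi^q$ for every $q\ge1$, with $c_q>0$.
\end{proof}

\section{Estimates near an unstable vortex}\label{app:B}

Here $D$ is the unit disc. Let $H_m(\RR^2)$ be the space of real divergence-free $L^2$ fields on $\RR^2$ with angular wave number $m$. Extension by zero embeds $H_m$ in $H_m(\RR^2)$. For a circular Lipschitz field $v=\Omega(|\xi|)\xi^\perp$, set
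\[
\cL_vw=-\Pi\big[(v\cdot\nabla)w+(w\cdot\nabla)v\big].
\]
This operator commutes with rotations. We have $|\Omega|\le\|\nabla v\|_\infty$ and $(v\cdot\nabla)w=\Omega\,\partial_\phi w$, where $\phi$ is the polar angle. For wave number $m$ we also have $|\partial_\phi w|\le(m+1)|w|$. So $\cL_v$ is bounded on $H_m$, and likewise on $H_m(\RR^2)$, with
\begin{equation}\label{Lbound}
\|\cL_v\|_{op}\le(m+2)\|\nabla v\|_\infty .
\end{equation}
We denote its adjoint by $\cL_v^*$. The aim of this appendix is the following lemma.

\begin{lemma}\label{lem:test}
There are an integer $m\ge2$, a circular field $\bar u\in C_0^\infty(\RR^2)$, orthonormal fields $\varphi_1,\dots,\varphi_d\in H_m(\RR^2)\cap C_0^\infty$, and positive constants $\delta_0,\alpha_0,\rho_0,\bar\ell,C$ with the following property. Let $\ell\le\bar\ell$, $\rho\ge\rho_0$ and $\lambda=\rho\ell^{-2}$. Let $I=[s,s']$ satisfy $|I|\le1$ and $\alpha_0\lambda|I|\ge\log\lambda$. Let $v\in C(I;D(A^{3/2}))$ be circular, with $\|\nabla(v-\rho\bar u^\ell)\|_\infty\le\delta_0\lambda$ on $I$. Then there is $\psi\in H^1(I;H_m)\cap L^2(I;D(A))$, depending measurably on $v$, such that $\psi(s')=0$, $\int_I|\psi|^2\dd t=1$ and
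\begin{equation}\label{psi}
\int_I|\psi'-\nu A\psi+\cL_v^*\psi|^2\dd t\le C,\qquad\sup_I|A^{3/4}\psi|\le C\lambda^{3/2},\qquad|\psi(t)|^2\le C\sum_{i=1}^d(\psi(t),\varphi_i^\ell)^2 .
\end{equation}
\end{lemma}

We rely on the following result of Vishik \cite{V} and of Albritton, Bru\'e and Colombo; see \cite[Theorem 2.1, Proposition 2.2 and its proof]{ABC}.

\begin{theorem}\label{thm:vishik}
There are a circular field $\bar u\in C_0^\infty(\RR^2)$, an integer $m\ge2$, a number $z_0\in\mathbb C$ with ${\rm Re}\,z_0>0$, and a nonzero function $\omega=\omega_0(|\xi|)e^{im\phi}\in L^2(\RR^2)$, such that
\[
z_0\omega+\bar u\cdot\nabla\omega+w\cdot\nabla\,{\rm curl}\,\bar u=0,\qquad w=\nabla^\perp\Delta^{-1}\omega .
\]
\end{theorem}

The equation forces $\omega$ to have compact support, and $\omega$ has zero mean. Hence $w\in L^2$, and $w$ is an eigenfunction of $\cL=\cL_{\bar u}$ in the complexification of $H_m(\RR^2)$, with eigenvalue $z_0$.

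We express this instability through an indefinite quadratic form, following the classical construction in \cite[Chapter I]{DK}. The form will differ from $-|w|^2$ by a smooth term of finite rank. This is what makes it insensitive to viscosity and to the boundary.

\begin{lemma}\label{lem:form}
There are $\alpha_0>0$, orthonormal fields $\varphi_1,\dots,\varphi_d\in H_m(\RR^2)\cap C_0^\infty$ and real numbers $\mathsf c_i$, with $\mathsf c_1>1$, such that the operator $Xw=\sum_i\mathsf c_i(w,\varphi_i)\varphi_i-w$ satisfies
\begin{equation}\label{form}
2(\cL^*w,Xw)\ge\alpha_0\big(2(Xw,w)+|w|^2\big),\qquad w\in H_m(\RR^2).
\end{equation}
\end{lemma}

\begin{proof}
With $\bar u=\Omega\xi^\perp$, we have
\[
-\cL w=\Pi\big[(\bar u\cdot\nabla)w+\Omega w^\perp\big]+\Pi\big[\Omega'\,(\xi\cdot w)\,\xi^\perp/|\xi|\big].
\]
The first operator is skew-adjoint. If $w=\nabla^\perp\Psi$, then $\xi\cdot w=-\partial_\phi\Psi$, so $|\nabla(\xi\cdot w)|=m|w|$. By Rellich's theorem, the second operator is compact. By the analytic Fredholm theorem, the spectrum of $\cL^*$ in the open right half-plane consists of isolated eigenvalues, and $\bar z_0$ is one of them.

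Choose $\alpha_0\in(0,{\rm Re}\,z_0)$ so that the bounded operator $\cM=\cL^*-\alpha_0$ has no spectrum on the imaginary axis. Let $P_+$ and $P_-$ be its spectral projections for the right and left half-planes; they are real operators. Let $\mathcal S=|\cL+\cL^*|$, which is compact and nonnegative. Define
\[
\Phi=2\int_0^\infty(P_+e^{-s\cM})^*\mathcal SP_+e^{-s\cM}\dd s-2\int_0^\infty(P_-e^{s\cM})^*\mathcal SP_-e^{s\cM}\dd s .
\]
The integrals converge in norm, so $\Phi$ is compact and symmetric. Moreover
\[
\cM^*\Phi+\Phi\cM=2P_+^*\mathcal SP_++2P_-^*\mathcal SP_-\ge\mathcal S,\qquad\cM+\cM^*\le\mathcal S-2\alpha_0 .
\]
Thus $\cM^*(\Phi-\Id)+(\Phi-\Id)\cM\ge2\alpha_0$. Smooth compactly supported fields are dense in $H_m(\RR^2)$. So we can approximate $\Phi$ in norm by a symmetric operator of finite rank whose range consists of such fields. Diagonalizing it, we obtain $X$ of the stated form with $\cM^*X+X\cM\ge\alpha_0$, which is \eqref{form}.

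Finally, evaluate this inequality on an eigenvector $w$ of $\cM$ with eigenvalue $\bar z_0-\alpha_0$. It gives $(Xw,w)>0$. So some $\mathsf c_i$ exceeds $1$, and we relabel it as $\mathsf c_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Take $\bar\ell\le1$ so small that the rescaled fields are supported in $D$. Define $X_\ell$ like $X$, with $\varphi_i^\ell$ in place of $\varphi_i$. It maps $H_m$ into itself. So, for $w\in H_m$, the number $(w,\cL_{\bar u^\ell}X_\ell w)$ is the same whether it is computed in $D$ or in $\RR^2$. We rescale \eqref{form} and apply \eqref{Lbound} to $v-\rho\bar u^\ell$. For small $\delta_0$ this gives
\[
2(\cL_v^*w,X_\ell w)\ge\alpha_0\lambda\big(2(X_\ell w,w)+\tfrac12|w|^2\big),\qquad w\in H_m .
\]

Let $\zeta\in H^1(I;H_m)\cap L^2(I;D(A))$ solve the backward problem
\[
-\zeta'=-\nu A\zeta+\cL_v^*\zeta,\qquad\zeta(s')=\varphi_1^\ell .
\]
It depends continuously on $v$. Put $\mathcal V=(X_\ell\zeta,\zeta)$. Since $|A\varphi_i^\ell|\le C\ell^{-2}$, we have $-(A\zeta,X_\ell\zeta)\ge\|\zeta\|_V^2-C\ell^{-2}|\zeta|^2$. So $-\mathcal V'\ge2\alpha_0\lambda\mathcal V$ if $\rho_0$ is large, and
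\begin{equation}\label{grow}
\mathcal V(t)\ge(\mathsf c_1-1)e^{2\alpha_0\lambda(s'-t)}>0 .
\end{equation}
Positivity of $\mathcal V$ gives $|\zeta|^2\le C\sum_i(\zeta,\varphi_i^\ell)^2$. Also, $\|\cL_v\|_{op}\le C\lambda$ gives
\begin{equation}\label{upgrow}
|\zeta(t)|\le e^{C\lambda(t'-t)}|\zeta(t')|,\qquad s\le t\le t'\le s' .
\end{equation}

Let $\psi_0(t)=\min\{1,\lambda(s'-t)\}\zeta(t)$, $\mathcal Z^2=\int_I|\psi_0|^2\dd t$ and $\psi=\psi_0/\mathcal Z$. The third inequality in \eqref{psi} is already proved. For large $\rho_0$ we have $|I|\ge2/\lambda$. Integrating \eqref{grow} over $[s,s+1/\lambda]$ gives
\[
\mathcal Z^2\ge c\lambda^{-1}e^{2\alpha_0\lambda|I|}\ge c\lambda .
\]
The residual $\psi_0'-\nu A\psi_0+\cL_v^*\psi_0$ equals $-\lambda\zeta$ on $[s'-1/\lambda,s']$ and vanishes elsewhere. By \eqref{upgrow}, its squared norm in $L^2(I;H)$ is at most $C\lambda$. This proves the first inequality in \eqref{psi}.

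By \eqref{upgrow}, $|\zeta(t)|^2\le C\lambda\int_t^{t+1/\lambda}|\zeta|^2\le C\lambda\mathcal Z^2$ for $t\le s'-2/\lambda$, and $|\zeta(t)|\le C$ at later times. Duhamel's formula and the bound $\|A^{3/4}e^{-\nu tA}\|_{op}\le Ct^{-3/4}$ now give
\[
\sup_I|A^{3/4}\zeta|\le C\ell^{-3/2}+C\lambda\sup_I|\zeta|\le C\lambda^{3/2}\mathcal Z .
\]
This is the second inequality in \eqref{psi}.
\end{proof}

\section{Estimates for the first mode}\label{app:C}

\begin{lemma}\label{lem:x}
Let $\frac12<\gamma\le1$. The diffusion $x$ in \eqref{xz} has the following properties.
\begin{enumerate}[(i)]
\item There is $t_0\in(0,1]$ such that, started from any $N\ge1$, it stays within $\varepsilon N/2$ of $N$ for a time $4t_0$ with probability at least $\frac12$.
\item Started from $x_0\ge x_1>0$, it fails to reach $x_1$ by time $t$ with probability at most $(x_0/x_1)e^{-\nu\lambda_1t}$.
\item Started from $2$, it reaches $N>2$ before $1$ with probability at least $\pi(N)$. Here $\pi(N)=cN^{-2\widehat\kappa}$ if $\gamma=1$, and $\pi(N)=\exp(-CN^{2-2\gamma})$ if $\gamma<1$.
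\item All mean hitting times of points are finite. For $x(0)=0$, the first visit $S(t)$ to $2$ after time $t$ satisfies $\sup_t\EE[S(t)-t]<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficients grow at most linearly. So $\EE\sup_{s\le t}|x(s)-N|^2\le CN^2t$ for $t\le4$, which gives (i). For (ii), note that $e^{\nu\lambda_1t}x(t)$, stopped when $x$ reaches $x_1$, is a nonnegative local martingale.

For the rest we use the theory of one-dimensional diffusions, as in \cite{Kal}. The scale function $\mathsf s$ has derivative
\[
\mathsf s'(x)=\exp\int_0^x\frac{2\nu\lambda_1x'}{\sigma(x')^2}\dd x'\ge1 .
\]
The probability in (iii) equals $(\mathsf s(2)-\mathsf s(1))/(\mathsf s(N)-\mathsf s(1))$, which is at least $1/(N\mathsf s'(N))$. By \eqref{sigma}, $\mathsf s'(N)$ is at most $(1+N^2)^{\nu\lambda_1/\widehat K}$ if $\gamma=1$, and at most $\exp(CN^{2-2\gamma})$ if $\gamma<1$. This proves (iii).

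The function $\mathsf s$ maps $\RR$ onto $\RR$, and the speed density $2/(\sigma^2\mathsf s')$ is integrable. So $x$ is positive recurrent, and mean hitting times are finite. By (ii) and its mirror image, the mean time to reach $[-2,2]$ from $x_0$ is at most $C|x_0|$. From $[-2,2]$, the mean time to reach $2$ is at most that from $-2$. Finally, the drift of $(1+x^2)^{1/2}$ is at most $C-\nu\lambda_1(1+x^2)^{1/2}$, so $\sup_t\EE|x(t)|<\infty$. The Markov property at time $t$ completes the proof of (iv).
\end{proof}

\end{document}
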